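# THE EXACT BIAS OF UNTRANSPORTED MOMENTUM IN STOCHASTIC DYNAMICAL LOW-RANK TRAINING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hnatiuk, Kusch, Kusch, Gauger, and Walther formulate a momentum step for dynamical low-rank training and prove its convergence once the bases are frozen. We determine what remains of this result when the bases keep being updated and the momentum matrix is carried over unchanged, as in their formula. We consider one layer, a fixed truncation tolerance, slowly varying Robbins–Monro step sizes, and bounded Lipschitz minibatch gradients within distance $C$ of the full gradient. If the factors and augmented bases converge, the limiting projected gradient has norm at most $\rho C$, where $\rho=\mu/(2\sqrt{1-\mu})$ for the heavy ball method with parameter $\mu$. Convex examples show that $\rho$ is optimal for both Gram–Schmidt and Householder orthonormalization. Without any convergence assumption, the optimal constant for the root mean square over time, taken over all orthonormalization rules, is $\mu/\sqrt{1-\mu^2}$. For large noise the method can also cycle. The failures occur with high probability for small step sizes and suitable initial values.

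**Key words.** Dynamical Low-Rank Training (DLRT), Momentum Methods, Stochastic Gradients, Lower Bounds

**MSC codes.** 65K10, 68T07, 62L20, 65F55

## 1. Introduction.

Dynamical Low-Rank Training (DLRT) [14] stores a weight matrix as $Y=USV^\top$ and updates it with the rank-adaptive Basis-Update and Galerkin (BUG) integrator [2]. Each step enlarges the bases $U$ and $V$ using the current gradient, updates $S$ in the enlarged bases, and truncates the result.

Hnatiuk et al. [4] analyze this method with minibatch gradients. In their equation (5.23), they apply a momentum method to the update of $S$. Their Theorem 5.15 proves that a weak optimality condition holds in the limit, provided that the bases are constant after finitely many steps (their Assumption 5.5). They ask for a better understanding of this assumption, and they attribute the need for it, and for the weak condition, to their proof technique. One may therefore hope that full first-order optimality is reached when the basis updates are left on, at least if the rank stabilizes and the bases converge.

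This is false, and the reason is visible at rank one. Let $b_t$ be the component of the minibatch gradient that rotates $U$. Gram–Schmidt appends the vector $b_t/\|b_t\|$ to the basis, and the coordinate of the gradient along this vector is $\|b_t\|$. The momentum matrix thus accumulates lengths instead of vectors, and noise does not cancel in it. The equation $\mathbb E[b]=0$ for a mean becomes mixed with the equation $\mathbb E[b/\|b\|]=0$ for a geometric median.

Let $C$ bound the gradient noise, and let $\rho\le\bar\rho\le2\rho$ be the explicit functions of the momentum parameters in (3.2). For a fixed truncation tolerance, and under the smoothness and step size conditions of [4], we obtain the following.

1. *Exact bias at equilibrium.* If the factors and augmented bases converge, then almost surely the weak condition holds and the projected gradient has norm at most $\rho C$ in the limit. Convex problems come arbitrarily close to this value for both standard QR algorithms.
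2. *Exact bias in general.* For every orthonormalization rule, the step-weighted root mean square of the projected gradient is asymptotically at most $\bar\rho C$. A time-dependent rule attains this value.
3. *Cycling.* At rank one, with Gram–Schmidt and large noise, the basis can be made to follow approximately any smooth vector field in a bounded region. In particular, the loss can oscillate forever, and the weak condition can fail.

The lower bounds hold with high probability for small step sizes and suitable initial values. For the heavy ball method, we also show that adding momentum to the basis update does not remove the bias.

The closest work is that of Schotthöfer, Klein, and Kusch [12]. They point out that stored moments refer to changing bases, and they propose projecting them onto the new ones. Their negative result concerns the deterministic heavy ball flow of the individual factors. Transport of optimizer states also appears in [11], and [15] studies the estimation error of an untransported second moment. Our results quantify the cost of omitting transport and do not apply to methods that include it. Convergence results without momentum, assuming summable truncation errors, are given in [8, 13].

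He et al. [3] show that GaLore can fail under noise for every inner optimizer, because its subspace can miss the gradient. Here the enlarged bases always contain the projected minibatch gradient, and the bias vanishes without momentum. The mechanism is closer to the known bias of sign methods [5] and clipping [7]. We are not aware of an earlier proof that the recursion of [4] can converge to a nonstationary point, or of earlier bounds on its bias.

Sections 2 and 3 fix the setting. Section 4 contains the upper bounds and Section 5 the examples. Section 6 discusses open questions.

## 2. Recap: Stochastic Training on Low-Rank Matrices.

We use the Frobenius norm and scalar product, and we write $P_U=UU^\top$. Let $\mathcal M_q$ be the manifold of $m\times n$ matrices of rank $q$. At $Y=USV^\top\in\mathcal M_q$, the orthogonal projection onto its tangent space is [6]
$$P(Y)Z=Z-(I-P_U)Z(I-P_V),$$
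with $P(0)=0$. The minibatch $\xi$ is uniform on a finite set. Given sample losses $l(Y,\xi)$, we put
$$\mathcal L=\mathbb E_\xi[l],\qquad f=-\nabla_Y l,\qquad F=\mathbb E_\xi[f].$$
First-order optimality on $\mathcal M_q$ means $P(Y)F(Y)=0$. The *weak condition* of [4] is $P_UF(Y)P_V=0$. The following assumptions are in force throughout.

ASSUMPTION 2.1. *We have $\mathcal L\ge0$. Each $f(\cdot,\xi)$ is Lipschitz continuous and bounded by $B$, and $\|f(Y,\xi)-F(Y)\|\le C$ for all $Y$ and $\xi$.*

ASSUMPTION 2.2. *The deterministic step sizes $h_t>0$ satisfy $\sum_t h_t=\infty$, $\kappa:=(\sum_t h_t^2)^{1/2}<\infty$, and $h_{t-1}/h_t\to1$.*

These conditions are taken from Assumptions 4.2 and 4.3 and Theorem 5.15 of [4]. We do not need the bound $\varepsilon$ on normal components from their Assumption 4.1. It holds with $\varepsilon=0$ in our examples, where $n=q$ and $\mathcal M_q$ is open.

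## 3. Recap: The BUG Integrator with Momentum.

Fix a tolerance $\vartheta>0$ and parameters $\mu\in[0,1)$ and $\lambda\in[0,\frac1{1-\mu}]$ of the Stochastic Unified Momentum method [10]. The heavy ball method has $\lambda=0$, and Nesterov's method has $\lambda=1$.

**Algorithm 3.1.** Start from a reduced singular value decomposition $Y_0=U_0S_0V_0^\top$ and $X_{-1}=0$. At step $t$, let $q_t$ be the rank of $Y_t$, draw $\xi_t$ independently, and set $g_t=f(Y_t,\xi_t)$.

- **K-step.** Choose $U_t^+$ with $\min\{q_t,m-q_t\}$ columns so that $U^*_{t+1}=[U_t\mid U_t^+]$ has orthonormal columns and its range contains that of $K_{t+1}=U_tS_t+h_tg_tV_t$.
- **L-step.** Choose $V^*_{t+1}=[V_t\mid V_t^+]$ analogously for $V_tS_t^\top+h_tg_t^\top U_t$.
- **S-step.** Compute
$$\begin{aligned}X_t&=\mu X_{t-1}+h_tU^{*\top}_{t+1}g_tV^*_{t+1},\\ S^*_{t+1}&=U^{*\top}_{t+1}(Y_t+\lambda h_tg_t)V^*_{t+1}+(1-\lambda+\lambda\mu)X_t.\end{aligned}\tag{3.1}$$
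- **Truncation.** Obtain $Y_{t+1}=U_{t+1}S_{t+1}V_{t+1}^\top$ from the singular value decomposition of $U^*_{t+1}S^*_{t+1}V^{*\top}_{t+1}$ by deleting the longest tail of singular values with Euclidean norm at most $\vartheta$.

Equation (3.1) is (5.23) of [4], with the bases written as in their (3.7). If the rank changes, $X_{t-1}$ is cropped or padded with zeros.

A *rule* specifies $U_t^+$, $V_t^+$, and the singular vectors as functions of the past and the current sample. The upper bounds hold for every rule. The *Gram–Schmidt rule* orthonormalizes the columns of $(I-P_{U_t})g_tV_t$ in order, completing the result if necessary. The *Householder rule* takes $U_t^+$ from the orthogonal factor of $[U_t\mid K_{t+1}]$, computed with the usual reflections $x\mapsto-\operatorname{sign}(x_1)\|x\|e_1$. In all examples, each right singular vector is oriented to have positive scalar product with its predecessor, so no failure is caused by sign jumps in the truncation.

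The relevant constants are
$$\omega=(1-\mu)(1+\lambda\mu),\qquad \rho=\frac{1-\omega}{2\sqrt\omega},\qquad \bar\rho=\frac{1-\omega}{\sqrt{(1+\mu)(2\omega+\mu-1)}}.\tag{3.2}$$
We have $1-\mu\le\omega\le1$, which gives $\rho\le\bar\rho\le2\rho$. Moreover, $1-\omega=\mu(1-\lambda+\lambda\mu)$. Thus $\omega=1$ exactly when past gradients do not enter $S^*_{t+1}$. For the heavy ball method with $\mu=0.9$, the constants are $\rho\approx1.42$ and $\bar\rho\approx2.06$.

## 4. Upper Bounds on the Bias.

**4.1. The Recursion for Small Steps.** Put $H_t=\sum_{s\le t}\mu^{t-s}h_s$ and $\Delta_t=U^*_{t+1}S^*_{t+1}V^{*\top}_{t+1}-Y_t$. Then
$$\|X_t\|\le BH_t,\qquad\|\Delta_t\|\le(1+\lambda)BH_t,\qquad\sum_tH_t^2\le\frac{\kappa^2}{(1-\mu)^2}.\tag{4.1}$$
Also $H_t=O(h_t)$, since $H_t=h_t+\mu H_{t-1}$ and $h_{t-1}/h_t\to1$. The first lemma uses standard curvature estimates; compare [6].

LEMMA 4.1. *If $\|\Delta_t\|\le\vartheta/2$, then $q_{t+1}\le q_t$. If in addition $q_{t+1}=q_t$, then all nonzero singular values of $Y_{t+1}$ exceed $\vartheta/2$, and*
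$$\|Y_{t+1}-Y_t-P(Y_t)\Delta_t\|\le16\|\Delta_t\|^2/\vartheta.$$

*Proof.* Drop the index $t$ and mark the next iterate by primes. The singular values of $Y+\Delta$ beyond the $q$th have norm at most $\|\Delta\|\le\vartheta/2$, so they are deleted. The $q$th, denoted by $\sigma$, can survive only if $\sigma>\vartheta/2$.

In that case $D=Y+\Delta-Y'$ and $E=Y'-Y$ satisfy $\|D\|\le\|\Delta\|$ and $\|E\|\le2\|\Delta\|$. We have $E-P(Y)\Delta=(I-P(Y))E-P(Y)D$. The first term equals
$$(I-P_U)EV'S'^{-1}U'^\top E(I-P_V)$$
and has norm at most $4\|\Delta\|^2/\sigma$. For the second, use $U'^\top D=0$ and
$$\|P_U(I-P_{U'})\|=\|(I-P_U)U'\|=\|(I-P_U)EV'S'^{-1}\|\le2\|\Delta\|/\sigma.$$
Together with the transposed estimate, this gives $\|P(Y)D\|\le\|P_UD\|+\|DP_V\|\le4\|\Delta\|^2/\sigma$. ∎

In particular, the rank is eventually constant on every run. Define the linear map
$$T_tX=P(Y_t)\big(U^*_{t+1}XV^{*\top}_{t+1}\big),$$
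with adjoint $T_t^\dagger$. Let $X^\circ$ be $X$ with its lower right block, which belongs to $U_t^+$ and $V_t^+$, set to zero. Then
$$T_tX=T_tX^\circ,\qquad\|T_tX\|=\|X^\circ\|,\qquad T_tT_t^\dagger g_t=P(Y_t)g_t.$$
The last identity holds because the enlarged bases contain the ranges of $g_tV_t$ and $g_t^\top U_t$. While the rank is constant and $\|\Delta_t\|\le\vartheta/2$, Lemma 4.1 and (3.1) give
$$\begin{aligned}Y_{t+1}-Y_t&=\frac{\omega h_t}{1-\mu}P(Y_t)g_t+(1-\omega)T_tX_{t-1}+O(H_t^2),\\ X_t^\circ&=\mu X_{t-1}^\circ+h_tT_t^\dagger g_t.\end{aligned}\tag{4.2}$$
The implied constant depends only on $B$, $\lambda$, and $\vartheta$.

Write $\operatorname{av}_k(a_t)=\sum_{t<k}h_ta_t/\sum_{t<k}h_t$. Finitely many terms do not affect its limiting behavior. Let $\mathbb E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$. If $a_t$ is uniformly bounded and determined by $\xi_0,\dots,\xi_t$, then $\sum_th_t(a_t-\mathbb E_ta_t)$ is an $L^2$-bounded martingale. Hence
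$$\operatorname{av}_k(a_t-\mathbb E_ta_t)\to0\quad\text{almost surely}.\tag{4.3}$$
Matrices of varying size are padded with zeros when we apply this fact.

**4.2. Bases that Approach Equilibrium.** Let $U_t^+(\xi)$ and $V_t^+(\xi)$ be the matrices that the rule would return at step $t$ for the sample $\xi$. We say that a run *approaches equilibrium* if $U_t,S_t,V_t$ converge and if $U_t^+(\xi),V_t^+(\xi)$ converge for every $\xi$. We denote limits by omitting $t$, and we write $T=T(\xi)$ for the corresponding linear maps. By Lemma 4.1, $S$ is invertible, so $P(Y_t)\to P(Y)$.

THEOREM 4.2. *For every rule, almost every run that approaches equilibrium has a limit satisfying*
$$\omega P(Y)F(Y)+(1-\omega)\,\mathbb E_\xi[T]\,\mathbb E_\xi[T^\dagger f(Y,\xi)]=0.\tag{4.4}$$
*Consequently, $P_UF(Y)P_V=0$ and $\|P(Y)F(Y)\|\le\rho C$.*

*Proof.* Summing the second line of (4.2) and using (4.3), we obtain
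$$(1-\mu)\operatorname{av}_k(X^\circ_{t-1}/h_t)\to\mathbb E[T^\dagger f].$$
Now sum the first line and divide by $\sum_{t<k}h_t$. The left side tends to zero. By (4.3), we may replace $g_t$ by $F(Y_t)$ and $T_t$ by $\mathbb E_tT_t$. The latter converges to $\mathbb E[T]$, and $X_{t-1}/h_t$ is bounded. This proves (4.4).

For every $\xi$, the matrix $U^\top(TX)V$ is the upper left block of $X$. Multiplying (4.4) by $U^\top$ and $V$ therefore gives $U^\top FV=0$.

Suppose that $G=P(Y)F(Y)\neq0$. Put $A=\mathbb E[T]$, $x=A^\dagger G=A^\dagger F$, and $\theta=\|x\|/\|G\|\in[0,1]$. Since
$$\mathbb E[T^\dagger f]=x+\mathbb E[(T-A)^\dagger(f-F)],$$
the scalar product of (4.4) with $G$ reads
$$\big(\omega+(1-\omega)\theta^2\big)\|G\|^2=-(1-\omega)\,\mathbb E\langle(T-A)x,f-F\rangle.$$
We have $\|Ax\|\ge\langle Ax,G\rangle/\|G\|=\theta^2\|G\|$, and thus
$$\mathbb E\|(T-A)x\|^2\le\|x\|^2-\|Ax\|^2\le\theta^2(1-\theta^2)\|G\|^2.$$
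The Cauchy–Schwarz and arithmetic–geometric mean inequalities yield
$$\|G\|\le\frac{(1-\omega)\,\theta\sqrt{1-\theta^2}}{\theta^2+\omega(1-\theta^2)}\,C\le\frac{1-\omega}{2\sqrt\omega}\,C.\qquad∎$$

With $b=(I-P_U)f(Y,\xi)V$, the lower left block of (4.4) is
$$\omega\,\mathbb E[b]+(1-\omega)\,\mathbb E[U^+]\,\mathbb E[U^{+\top}b]=0.\tag{4.5}$$
Suppose that every $b$ has full column rank and that Gram–Schmidt is used. Then $\mathbb E[U^{+\top}b]$ is triangular with positive diagonal. A stationary point can therefore be such a limit only if it satisfies the additional equation $\mathbb E[U^+]=0$. A single example obstructs all rules.

COROLLARY 4.3. *Let $m=3$ and $n=1$. Suppose that at $Y_*=Re_1$, $R>0$, the three values of $f$ are $3e_2$, $4e_3$, and $-3e_2-4e_3$. Then $F(Y_*)=0$, but for every rule the probability of approaching equilibrium at $Y_*$ is zero.*

*Proof.* In the limit, $U^+=\pm b/\|b\|$ for each sample. Thus $3\,\mathbb E[U^{+\top}b]=\pm3\pm4\pm5\ne0$, and the second entry of $3\,\mathbb E[U^+]$ is $\pm1\pm\frac35\ne0$. This contradicts (4.5). ∎

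**4.3. Arbitrary Bases.** Without equilibrium, we use an energy identity for the momentum matrix that holds in any orthonormal coordinates.

THEOREM 4.4. *For every rule, almost surely,*
$$\limsup_{k\to\infty}\ \operatorname{av}_k\big(\|P(Y_t)F(Y_t)\|^2\big)\le\bar\rho^{\,2}C^2.$$

*Proof.* Define the bounded sequences
$$G_t=P(Y_t)F(Y_t),\quad p_t=P(Y_t)g_t,\quad y_t=\frac{1-\mu}{h_t}T_tX_{t-1},\quad w_t=(1+\mu)y_t-\mu p_t,$$
and let $\Gamma_k=\operatorname{av}_k(\|G_t\|^2)$. For large $t$, we have $\mu y_t+(1-\mu)p_t=(1-\mu)T_tX_t/h_t$. Expanding the squares gives
$$\begin{aligned}\|w_t\|^2-\|p_t\|^2&=\frac{1+\mu}{1-\mu}\Big(\|y_t\|^2-\|\mu y_t+(1-\mu)p_t\|^2\Big)\\&=\frac{1-\mu^2}{h_t^2}\Big(\|X^\circ_{t-1}\|^2-\|X^\circ_t\|^2\Big).\end{aligned}$$
Multiply by $h_t$ and sum by parts. The boundary terms are bounded, and $\|X_t^\circ\|^2(h_{t+1}^{-1}-h_t^{-1})=o(h_t)$. With (4.3), we get
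$$\operatorname{av}_k(\|w_t\|^2)=\operatorname{av}_k(\|p_t\|^2)+o(1)\le\Gamma_k+C^2+o(1).$$
By (4.2) and the Lipschitz continuity of $F$,
$$\mathcal L(Y_{t+1})-\mathcal L(Y_t)=-\frac{h_t}{1-\mu^2}\big\langle G_t,(\omega+\mu)p_t+(1-\omega)w_t\big\rangle+O(h_t^2).$$
Summing and using $\mathcal L\ge0$, (4.3), and the Cauchy–Schwarz inequality, we find
$$(\omega+\mu)\Gamma_k\le(1-\omega)\sqrt{\Gamma_k(\Gamma_k+C^2)}+o(1).$$
Every limit point $\Gamma$ of $\Gamma_k$ therefore satisfies $\big((\omega+\mu)^2-(1-\omega)^2\big)\Gamma\le(1-\omega)^2C^2$. The coefficient on the left is $(1+\mu)(2\omega+\mu-1)$. ∎

The bound vanishes if there is no noise or no momentum. We show next that neither theorem can be improved when both are present.

## 5. Lower Bounds and Nonconvergence.

From now on, $\omega<1$ and $n=q$. Then $P(Y)$ is the identity on $\mathcal M_q$, and $V_t^+$ is empty. We abbreviate $\tilde h_t=h_t/(1-\mu)$.

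**5.1. The Mean Field.** The two lemmas below adapt the standard corrector and Lyapunov arguments of stochastic approximation [1, 9].

Let $\mathcal O$ be a closed ball containing $Y_0$, on which the $q$th singular value is at least $2\vartheta$. Let $\tau$ be the first time that $Y_t\notin\mathcal O$. Suppose that for $t<\tau$,
$$T_t=T(Y_t,\xi_t)\,\Omega^t,$$
where each $T(\cdot,\xi)$ is Lipschitz on $\mathcal O$ and $\Omega$ is a fixed linear isometry of the space of momentum matrices. Put $\Phi=(1-\mu)\Omega(I-\mu\Omega)^{-1}$ and $\bar T(Y)=\mathbb E[T(Y,\xi)]$, and define
$$\mathcal G(Y)=\omega F(Y)+(1-\omega)\,\bar T(Y)\,\Phi\,\mathbb E[T(Y,\xi)^\dagger f(Y,\xi)].$$
Only Theorem 5.4 uses $\Omega\neq I$. For $\Omega=I$, this field is
$$\mathcal G=\omega F+(1-\omega)\big(P_UF+\mathbb E[U^+]\,\mathbb E[U^{+\top}f]\big).\tag{5.1}$$
The constants $c$ and $\kappa_0$ below may depend on the problem and on $\mu,\lambda,\vartheta$, but not on the step sizes.

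LEMMA 5.1. *There are $c,\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and $t\le\tau$,*
$$Y_t=Y_0+\sum_{s<t}\tilde h_s\mathcal G(Y_s)+N_t,$$
*where $N_{t\wedge\tau}$ converges almost surely and $\mathbb E\sup_t\|N_{t\wedge\tau}\|\le c\kappa$.*

*Proof.* For small $\kappa$, we have $\|\Delta_t\|\le\vartheta/2$ for all $t$. Hence no singular value is deleted before the exit, and (4.2) holds for $t<\tau$. The matrices $\tilde X_t=\Omega^tX_t$ satisfy
$$\Phi(\tilde X_t-\tilde X_{t-1})=-(1-\mu)\Omega\tilde X_{t-1}+h_t\Phi\,T(Y_t,\xi_t)^\dagger g_t.$$
Let $Z_0=Y_0$ and $Z_t=Y_t+\frac{1-\omega}{1-\mu}\bar T(Y_{t-1})\Phi\tilde X_{t-1}$. Since $\bar T$ is Lipschitz, for $t<\tau$ we obtain
$$\begin{aligned}Z_{t+1}-Z_t={}&\tilde h_t\big(\omega g_t+(1-\omega)\bar T(Y_t)\Phi\,T(Y_t,\xi_t)^\dagger g_t\big)\\&+(1-\omega)\big(T(Y_t,\xi_t)-\bar T(Y_t)\big)\Omega\tilde X_{t-1}+O(H_t^2+H_{t-1}^2).\end{aligned}$$
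Apart from the remainder, this is $\tilde h_t\mathcal G(Y_t)$ plus a martingale difference of size $O(H_t+H_{t-1})$. By (4.1), the remainders have absolute sum $O(\kappa^2)$. The stopped martingale converges, and its expected supremum is $O(\kappa)$ by Doob's inequality. Finally, $\|Z_t-Y_t\|=O(H_{t-1})$, which is $O(\kappa)$ and tends to zero. ∎

We call an interior point $Y_*$ of $\mathcal O$ a *stable zero* if $\mathcal G$ is $C^1$ near $Y_*$, $\mathcal G(Y_*)=0$, and all eigenvalues of $D\mathcal G(Y_*)$ have negative real part.

LEMMA 5.2. *A stable zero $Y_*$ has a neighborhood such that, for $Y_0$ in it and $\kappa\le\kappa_0$, we have $\tau=\infty$ and $Y_t\to Y_*$ with probability at least $1-c\kappa$.*

*Proof.* Translate $Y_*$ to the origin. Lyapunov's equation gives a Euclidean norm $|\cdot|$ and $\nu,r>0$ such that $\{|W|\le2r\}\subset\mathcal O$ and
$$|W+h\mathcal G(W)|\le(1-\nu h)|W|$$
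for $|W|\le r$ and small $h>0$. Let $\Lambda$ be a Lipschitz constant of $\mathcal G$ in this norm. Choose $\delta>0$ with $4\delta\le r$ and $2\Lambda\delta\le\nu r$, and let $|Y_0|\le r/2$.

By Markov's inequality, $\sup_t|N_{t\wedge\tau}|\le\delta$ with probability at least $1-c\kappa$. On this event, let $N_\infty$ be the limit of $N_{t\wedge\tau}$ and put $W_t=Y_t-N_t+N_\infty$. As long as $t<\tau$ and $|W_t|\le r$,
$$|W_{t+1}|\le(1-\nu\tilde h_t)|W_t|+\Lambda\tilde h_t|N_t-N_\infty|.$$
Induction gives $|W_t|\le r$ and $|Y_t|\le2r$ for all $t$, so $\tau=\infty$. Since $N_t\to N_\infty$ and $\sum\tilde h_t=\infty$, the same inequality gives $W_t\to0$. ∎

**5.2. Sharpness of the Constants.** Given matrices $Y_*$ and $A_\xi$, we use the losses
$$l(Y,\xi)=\Psi(Y-Y_*)-\langle A_\xi,Y-Y_*\rangle+\tfrac12D^2,\qquad D>\max_\xi\|A_\xi\|.\tag{5.2}$$
Here $\Psi(Z)=\frac12\|Z\|^2$ for $\|Z\|\le D$, and $\Psi(Z)=D\|Z\|-\frac12D^2$ otherwise. These losses are convex, and they satisfy Assumption 2.1 with $f-F=A_\xi-\mathbb E[A_\xi]$. On a ball containing both $Y_*$ and the minimizer $Y_*+\mathbb E[A_\xi]$, they form a least squares problem with identity Hessian.

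THEOREM 5.3. *Let $\omega<1$, $C>0$, and $\delta\in(0,1)$, and use the Gram–Schmidt or the Householder rule. There is a problem (5.2) on $\mathbb R^{4\times2}$ with four samples and noise bound $C$ such that $Y_*\in\mathcal M_2$ is a stable zero and*
$$\|P(Y_*)F(Y_*)\|=(1-\delta)\rho C.$$
*For $Y_0$ near $Y_*$ and $\kappa\le\kappa_0$, with probability at least $1-c\kappa$, the run keeps rank two, has no truncation error, and approaches equilibrium at $Y_*$.*

*Proof.* For large $R$, let $Y_*$ have upper $2\times2$ block $\operatorname{diag}(2R,R)$ and lower block zero. Near $Y_*$, we use the smooth branch of singular vectors with $U=[e_1\mid e_2]$ and $V=I$ at $Y_*$. Put
$$\alpha=\sqrt{\frac\omega{1+\omega}},\qquad\beta=\frac1{\sqrt{1+\omega}},\qquad C_0=(1-\delta)C,\qquad\eta=\sqrt{C^2-C_0^2}.$$
The samples are $\xi=(r,s)\in\{\pm1\}^2$. The upper block of $A_\xi$ is zero. For Gram–Schmidt, its lower block is
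$$b=[b_1\mid b_2]=\begin{pmatrix}\eta r\beta&-\rho C_0\\-\eta rs\alpha&sC_0\end{pmatrix}.$$
Then $\|A_\xi-\mathbb E[A_\xi]\|=C$ and $\|F(Y_*)\|=\rho C_0$.

At $Y_*$, the upper block of $U^+$ vanishes, and its lower block is
$$Q=[Q_1\mid Q_2]=\begin{pmatrix}r\beta&\alpha\\-rs\alpha&s\beta\end{pmatrix}.$$
Indeed, $Q$ is orthogonal, $b_1=\eta Q_1$, and $Q_2^\top b_2=C_0(\beta-\alpha\rho)=C_0\beta(1+\omega)/2>0$. Since $\mathbb E[Q]=[0\mid\alpha e_1]$ and $\alpha\beta(1+\omega)=\sqrt\omega$, we get
$$\mathbb E[b]=[0\mid-\rho C_0e_1],\qquad\mathbb E[Q]\,\mathbb E[Q^\top b]=\big[0\mid\tfrac12\sqrt\omega\,C_0e_1\big].\tag{5.3}$$
As $\omega\rho=\frac12(1-\omega)\sqrt\omega$, equation (5.1) gives $\mathcal G(Y_*)=0$ for every $R$.

We turn to stability. The singular vectors of $Y_*+Z$ are smooth functions of $Z/R$, and every $b$ is invertible. As $R\to\infty$, the derivative $D\mathcal G(Y_*)$ therefore tends to the derivative computed with $U$ and $V$ held fixed. It suffices to check this limit.

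With $U$ and $V$ fixed, the upper block of $\mathcal G(Y_*+Z)$ is minus the upper block of $Z$. Let $z=[z_1\mid z_2]$ be the lower block of $Z$. The lower block of $\mathcal G$ is
$$\omega\,\mathbb E[b-z]+(1-\omega)\,\mathbb E[Q]\,\mathbb E[Q^\top(b-z)],$$
where $Q$ is now computed from $b-z$. Locally, $Q$ depends only on $z_1$, since its first column determines its second up to sign. The derivative is thus block triangular. The first column of the field is
$$-\omega z_1+(1-\omega)\,\mathbb E\|b_1-z_1\|\ \mathbb E\frac{b_1-z_1}{\|b_1-z_1\|}.$$
Hence the diagonal blocks for $z_1$ and $z_2$ are
$$-\omega I-(1-\omega)\,\mathbb E[I-Q_1Q_1^\top]\qquad\text{and}\qquad-\omega I-(1-\omega)\,\mathbb E[Q]\,\mathbb E[Q]^\top.$$
Both are negative definite.

For the Householder rule, replace $b_1$ by $\eta r(\alpha,s\beta)^\top$ and keep $b_2$. The factorization uses three reflections, whose pivots near $Y_*$ have the signs $+,+,r$. Thus $U^+$ is smooth there, and its last column is fixed by the determinant. Up to column signs that do not depend on $\xi$ and cancel in (5.1), its lower block at $Y_*$ is
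$$Q=\begin{pmatrix}\alpha&-s\beta\\s\beta&\alpha\end{pmatrix}.$$
Now $\mathbb E[Q]=\alpha I$ and $\mathbb E[Q^\top b]=[0\mid C_0(\beta-\alpha\rho)e_1]$, so (5.3) holds again. With $U,V$ fixed, we have $Q^\top(b_1-z_1)=r\|b_1-z_1\|e_1$. The two diagonal blocks become $-\omega I-(1-\omega)\alpha^2e_1e_1^\top$ and $-(\omega+(1-\omega)\alpha^2)I$, which are negative definite.

In both cases Lemma 5.2 applies for large $R$. The factors and $U^+(\xi)$ are continuous near $Y_*$, so convergence to $Y_*$ implies that the run approaches equilibrium. ∎

By the implicit function theorem, the stable zero persists under small changes of the matrices $A_\xi$. The failure therefore occurs on an open set of such data.

THEOREM 5.4. *Let $\omega<1$ and $C>0$. There are a problem (5.2) on $\mathbb R^{4\times2}$ with noise bound $C$ and a time-dependent rule for which $Y_*$ is a stable zero with $\|P(Y_*)F(Y_*)\|=\bar\rho C$. For $Y_0$ near $Y_*$ and $\kappa\le\kappa_0$, equality holds in Theorem 4.4 with probability at least $1-c\kappa$.*

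*Proof.* Keep $Y_*$ from the preceding proof. For $s=\pm1$, let $A_s$ have upper block zero and lower block $b=[0\mid C(\bar\rho,s)^\top]$. Let $U^\perp(Y)$ be the Gram–Schmidt basis of $(I-P_U)[e_3\mid e_4]$. Near $Y_*$, choose
$$U_t^+=U^\perp(Y_t)\,J_{s_t}\,\Omega_0^t,\qquad J_s=\operatorname{diag}(1,s),$$
with a plane rotation $\Omega_0$. Then $\Omega$ multiplies the lower block of $X$ from the left by $\Omega_0$, and $\Phi$ multiplies it by
$$\Phi_0=\frac{\mu I+\Theta}{1+\mu},\qquad\Theta=(\Omega_0-\mu I)(I-\mu\Omega_0)^{-1}.$$
The map $\zeta\mapsto(\zeta-\mu)/(1-\mu\zeta)$ is a bijection of the complex unit circle. We can therefore choose $\Omega_0$ so that $\Theta$ is the rotation taking $(\bar\rho,1)^\top$ to $-\sqrt{1+\bar\rho^2}\,e_1$.

We have $\mathbb E[J_s]=e_1e_1^\top$ and $J_sb=[0\mid C(\bar\rho,1)^\top]$. The only possibly nonzero entry of $\mathcal G(Y_*)$ is thus
$$\frac C{1+\mu}\Big((\omega+\mu)\bar\rho-(1-\omega)\sqrt{1+\bar\rho^2}\Big),$$
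and it vanishes by (3.2). As $R\to\infty$, the eigenvalues of $D\mathcal G(Y_*)$ tend to
$$-1,\qquad-\omega,\qquad-\frac{\omega+\mu+(1-\omega)\Theta_{11}}{1+\mu}.$$
They are negative because $\omega+\mu\ge1>1-\omega$. Lemma 5.2 completes the proof. ∎

**5.3. Prescribed Dynamics and Cycling.** By Theorem 4.2, the weak condition survives when a run approaches equilibrium. We now show that a run need not do so. Write $x=(x_0,x')\in\mathbb R\times\mathbb R^d$, with unit vectors $e_0,\dots,e_d$. For $Y=Re_0+x$ and large $R$, the coordinate $x_0$ essentially describes $S$, while $x'$ describes $U$.

THEOREM 5.5. *Let $\omega<1$ and $d\ge2$, and use Gram–Schmidt. Let $\ell:\mathbb R^{d+1}\to\mathbb R$ and $v:\mathbb R^{d+1}\to\mathbb R^d$ be smooth, and let $D,\eta>0$. There are $R>0$ and $4d$ sample losses on $\mathbb R^{(d+1)\times1}$, satisfying Assumption 2.1 for some constants, such that Lemma 5.1 applies on $\mathcal O=\{Re_0+x:\|x\|\le D\}$ and, on this ball,*
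$$\mathcal L(Re_0+x)=\ell(x)+\text{const},\qquad\big\|\mathcal G(Re_0+x)-(-\partial_0\ell(x),v(x))\big\|\le\eta.$$

*Proof.* Index the samples by $i\in\{1,\dots,d\}$, $s\in\{\pm1\}$, and $j\in\{1,2\}$. On $\mathcal O$, take the losses
$$\ell(x)-sjMx_i-(3-2j)\psi_i(x),$$
where $M$ is large and the smooth functions $\psi_i$ are chosen below. Their mean is $\ell$. Multiplying by a smooth cutoff that equals one near $\mathcal O$ and adding a constant ensures Assumption 2.1.

Let $\nabla'$ be the gradient in $x'$, and let $\Pi_i=I-e_ie_i^\top$ on $\mathbb R^d$. For fixed $M$ and $R\to\infty$, we have $U\to e_0$ and $(I-P_U)f\to(0,b)$ uniformly, where
$$b=sjMe_i-\nabla'\ell+(3-2j)\nabla'\psi_i.$$
For large $M$, this vector is bounded away from zero, so $U^+$ is smooth for large $R$. Moreover, $\mathbb E\|b\|=\frac32M+O(1)$ and
$$\frac b{\|b\|}=se_i+\frac{\Pi_i\big(-\nabla'\ell+(3-2j)\nabla'\psi_i\big)}{jM}+O(M^{-2}).$$
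We have $\mathbb E[1/j]=\frac34$, $\mathbb E[(3-2j)/j]=\frac14$, and $\sum_i\Pi_i=(d-1)I$. Let first $R$ and then $M$ tend to infinity. By (5.1), the zeroth component of $\mathcal G$ tends uniformly to $-\partial_0\ell$, and the remaining components tend uniformly to
$$-\Big(\omega+(1-\omega)\frac{9(d-1)}{8d}\Big)\nabla'\ell+\frac{3(1-\omega)}{8d}\sum_i\Pi_i\nabla'\psi_i.$$
It remains to solve $\sum_i\Pi_i\nabla'\psi_i=w$ for a given smooth $w$. The $k$th equation is $\partial_k\sum_{i\ne k}\psi_i=w_k$. Choose smooth $\chi_k$ with $\partial_k\chi_k=w_k$, and set $\psi_i=\frac1{d-1}\sum_k\chi_k-\chi_i$. Then $\sum_{i\neq k}\psi_i=\chi_k$, as required. ∎

Thus the way in which the loss is split into samples can determine the motion of the basis.

COROLLARY 5.6. *Let $\omega<1$ and use Gram–Schmidt. There are a problem on $\mathbb R^{3\times1}$ satisfying Assumption 2.1 and an initial value such that the following holds for all sufficiently small $\kappa$. With probability at least $0.99$, the rank stays one and*
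$$\inf_t\|P(Y_t)F(Y_t)\|\ge\tfrac12,\qquad\limsup_t\mathcal L(Y_t)-\liminf_t\mathcal L(Y_t)\ge\tfrac15.$$
*Moreover, $\limsup_t\mathbb E\|P_{U_t}F(Y_t)P_{V_t}\|\ge\frac25$.*

*Proof.* Apply Theorem 5.5 with $d=D=2$, a small $\eta$, $R\ge1/\eta$, and
$$\ell(x)=\tfrac12(x_0-x_1)^2+\tfrac12\|x'\|^2,\qquad v(x)=(1-\|x'\|^2)x'+(-x_2,x_1).$$
The field $\mathbf v=(x_1-x_0,v)$ has the periodic orbit
$$x(\varphi)=\big(\tfrac12(\cos\varphi+\sin\varphi),\ \cos\varphi,\ \sin\varphi\big).$$
Put $a_1=\|x'\|^2-1$ and $a_2=x_0-\frac12(x_1+x_2)$. Along $\mathbf v$, the polar angle of $x'$ has derivative one, and
$$\dot a_1=-2\|x'\|^2a_1,\qquad\dot a_2=-a_2+\tfrac12(x_1+x_2)a_1.$$
Hence $E=a_1^2+a_2^2$ satisfies $\dot E\le-E$ near the orbit.

Start at $Y_0=Re_0+x(0)$. For small $\kappa$, we have $\tilde h_t\le\eta$, and $\sup_t\|N_{t\wedge\tau}\|\le\eta$ with probability at least $0.99$. On this event, $W_t=Y_t-Re_0-N_t$ satisfies, with absolute implied constants,
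$$W_{t+1}=W_t+\tilde h_t\big(\mathbf v(W_t)+O(\eta)\big),\qquad E(W_{t+1})\le(1-\tilde h_t)E(W_t)+O(\eta\tilde h_t).$$
By induction, $W_t$ stays within $O(\sqrt\eta)$ of the orbit, and $\tau=\infty$. The polar angle increases by $\tilde h_t(1+O(\eta))$ at each step, so the iterates complete infinitely many turns.

On the orbit, $\ell=\frac12+\frac18(\cos\varphi-\sin\varphi)^2$ ranges over $[\frac12,\frac34]$, and $\|\nabla\ell\|\ge2\ell/\|x\|\ge\sqrt{2/3}$. This gives the first two claims. Finally, $\|P_UFP_V\|=|x_0-x_1|+O(1/R)$, and $|x_0-x_1|$ has mean $\sqrt2/\pi>0.45$ over the orbit. For small $\eta$, we thus have $\liminf_k\operatorname{av}_k\|P_{U_t}F(Y_t)P_{V_t}\|\ge0.44$ on our event. Fatou's lemma gives the last claim. ∎

In particular, the conclusion of Theorem 5.15 in [4] can fail when the bases are not frozen, even at constant rank.

*Remark 5.7.* The Gram–Schmidt examples above extend to all larger matrix sizes. Appending zero rows and columns, on which the losses do not depend, leaves the iterates unchanged. These examples also allow orthonormalizing $[K_{t+1}\mid U_t]$, the order printed in Algorithm 3.1 of [4]. The resulting bases are $[U_t\mid-U_t^+]+O(h_t)$ and $V_t+O(h_t)$. The sign cancels in (5.1), and the perturbation contributes $O(H_t^2)$ to the remainder in Lemma 5.1.

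**5.4. Momentum in the Basis Update.** One may also apply momentum to the K-step. For $\lambda=0$, this means using
$$M_t=\mu M_{t-1}+h_tg_tV_t,\qquad M_{-1}=0,\qquad K_{t+1}=U_tS_t+M_t.\tag{5.4}$$
Section 4 does not cover this variant, but a bias persists.

THEOREM 5.8. *Let $\lambda=0$ and $\mu\in(0,1)$, and use (5.4) with Gram–Schmidt applied to $[U_t\mid K_{t+1}]$. There is a problem (5.2) on $\mathbb R^{2\times1}$ for which, from any initial value, the iterates almost surely do not converge to the unique minimizer.*

*Proof.* Let $Y_*=Re_1$ with $R>2\vartheta$, take $V_t=1$, and let $A_\xi=be_2$. Here $b=1/p-1$ with rational probability $p$, in which case we speak of a *jump*, and $b=-1$ otherwise. Since $\mathbb E[b]=0$, the minimizer is $Y_*$. Extend the samples $b_t$ to an independent two-sided sequence, and put
$$z_t=\sum_{j\ge0}\mu^jb_{t-j},\qquad s_t=\operatorname{sign}z_t,\qquad d_t=s_t\sum_{j\ge0}\mu^js_{t-j}b_{t-j}.$$
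The law of $z_t$ has no atoms. Otherwise, its finitely many atoms of maximal mass would be mapped among themselves by both expanding maps $z\mapsto(z-b)/\mu$. Each would then be a fixed point of both maps, which is impossible.

We first show that convergence to $Y_*$ with positive probability forces $\mathbb E[d_0]=0$. On the event $Y_t\to Y_*$, we have $M_t/h_t=z_te_2+o(1)$. Hence $U_t^+=\hat s_te_2+o(1)$, where $\hat s_t=\operatorname{sign}(z_t+o(1))$, and
$$\frac{e_2^\top(Y_{t+1}-Y_t)}{h_t}=\hat s_t\sum_{j\le t}\mu^j\hat s_{t-j}b_{t-j}+o(1).\tag{5.5}$$
Weighted averages of bounded stationary functions of $(b_t)$ converge in $L^2$ to their means, since their covariances tend to zero. Choose a subsequence along which this convergence is almost sure for $d_t$ and for all indicators $\mathbf 1\{|z_t|\le1/i\}$, $i\in\mathbb N$. As $z_0$ has no atom, the weighted frequency of $\hat s_t\ne s_t$ tends to zero along it. The average of the right side of (5.5) then tends to $\mathbb E[d_0]$, while that of the left side tends to zero.

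It remains to choose $p$ with $\mathbb E[d_0]>0$. Put $\phi_t=2\mu|z_{t-1}|\,\mathbf 1\{s_t\ne s_{t-1}\}$, so that $s_tb_t=|z_t|-\mu|z_{t-1}|+\phi_t$. Telescoping, stationarity, and $\mathbb E[z_0]=0$ give
$$\mathbb E[d_0]=\mathbb E[\zeta_0],\qquad\zeta_t=\phi_t\sum_{j\ge0}\mu^js_{t+j}.$$
An upward sign change requires a jump and has $|z_{t-1}|\le1/(1-\mu)$. A downward change has $\mu|z_{t-1}|<1$. Thus $|\zeta_t|\le2/(1-\mu)^2$ for every $p$. Pair each upward change with the next downward change. By stationarity, $\mathbb E[\zeta_0]/p$ is the expected sum of $\zeta_t$ over the pair starting at time $0$, given a jump at $0$. This sum is zero if there is no such pair.

Choose rational $p=p_k$ with $(1-\mu)\mu^k/p_k\to2-\mu$ as $k\to\infty$. With conditional probability $1-O(kp_k)\to1$, there is no other jump in $[-2k,2k]$. In that case $(1-\mu)z_{-1}=-1+o(1)$, and
$$(1-\mu)z_t=-1+(2-\mu+o(1))\mu^{t-k}+O(\mu^k),\qquad0\le t\le2k.$$
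Since $2-\mu>1>\mu(2-\mu)$, the sign changes in this range occur exactly at $0$ and $k+1$. Therefore
$$\frac{\mathbb E[d_0]}{p_k}\to\frac{2\mu}{(1-\mu)^2}-\frac{2\mu}{1-\mu}=\frac{2\mu^2}{(1-\mu)^2}>0.\qquad∎$$

## 6. Conclusion and Further Research.

For the momentum recursion of [4], the restriction to frozen bases and to a weak optimality condition reflects the behavior of the method. Under Assumptions 2.1 and 2.2 and with a fixed tolerance, approaching equilibrium is enough for the weak condition. The full condition can then be missed by any amount below $\rho C$, and by no more than $\rho C$. Without equilibrium, the weak condition can fail as well. Smaller step sizes remove neither effect.

The constant $\bar\rho$ is attained here by an artificial rotating rule. For Gram–Schmidt runs that do not approach equilibrium, the exact constant remains open. We also do not know the sharp bias of the variant (5.4), or of Adam with untransported moments.

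Equation (4.5) points to an inexpensive alternative to transport. Multiplying $U_t^+$ and $V_t^+$ by fresh symmetric random signs, regarded as part of $\xi_t$, makes their means vanish. Theorem 4.2 then gives $P(Y)F(Y)=0$ for almost every run that approaches equilibrium. Whether this modification keeps the practical benefit of momentum is a question for experiments.
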